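# CORE: An Algebraic Rank Approach to Order-Optimal Private Release of Regression Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The PROBES mechanism of Harini S and Tandon releases the sufficient statistics of ordinary least squares (OLS) on $p$ features with variance $\Theta(3^p/\varepsilon^2)$. Its Steiner variant has variance $\Theta(p^4/\varepsilon^2)$. We determine how far any mechanism can improve these bounds. For records in $[0,1]^{p+1}$, add/remove adjacency and datasets of unrestricted size, the least worst-case mean squared error per statistic under pure $\varepsilon$-DP is
$$\Theta\big(p\,(1+p/\varepsilon)^2\,e^{-2\varepsilon/(p+3)}\big)\qquad\text{for all }p\ge1,\ \varepsilon>0 .$$
For polynomial regression of fixed total degree $d$, the leading factor $p$ becomes $p^{2d-1}$. The order for small $\varepsilon$ is familiar, and our contribution is the range $\varepsilon\ge p$.

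The exponent follows from a general law. For any fixed family of polynomial statistics on a cube and any error targets in $(0,1]$, we determine the necessary budget up to an additive constant. It is governed by a maximum-weight *algebraically independent* subfamily, and is attained by a single-shot unbiased mechanism, CORE (***CO**unts and **RE**siduals*). For OLS with fixed $p$, additive noise calibrated to a simplex or a norm ball needs asymptotically at least $(p+2)/2$ times the optimal budget as the error tends to zero. At $p=1$ and $\varepsilon=10$, an explicit mechanism lowers all five PROBES variances, and the maximum falls from $0.12$ to below $0.019$.

## 1 Introduction

A curator who publishes noisy versions of $X^\top X$ and $X^\top y$ lets analysts fit linear models without further access to the records. With $p$ features and an intercept, this means releasing $K=(p+1)(p+4)/2$ sums. Harini S and Tandon [1] exploit the fact that all of these are moments of the same bounded records. Their PROBES mechanism embeds each record in a simplex, adds Laplace noise once, and recovers the sums linearly. Their S-PROBES variant replaces the large simplex by small ones arranged along a Steiner system. They give exact variances for both, but no lower bound.

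This leaves the following question.

> *How much accuracy can any private mechanism gain from the algebraic relations among the sufficient statistics?*

**The algebraic rank insight.** A simplex is convex, so noise calibrated to it also hides every mixture of records. These mixtures fill a set of dimension $K-1$, while actual records lie on a surface of dimension $p+1$. We show that the smaller dimension determines how fast the error can fall as the budget grows. More generally, a statistic that depends algebraically on others of at least the same accuracy costs only a bounded amount of extra budget. This holds even though its *sum* cannot in general be computed from their sums.

**Scope.** The new effect concerns budgets larger than the number of features. The experiments in [1] include such settings, with $\varepsilon=10$ and $p\le6$. Our general constants are not optimised, and we make no claim about running time. The only numerical improvement we claim is the one proved for $p=1$.

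We prove the following results.

1. **The budget for any polynomial workload (§5).** For a fixed workload, with a separate error target for each statistic, we determine the least budget up to an additive constant.
2. **The optimal order for regression (§6).** For each fixed degree, we give upper and lower bounds that match up to a constant factor, uniformly in $p$ and $\varepsilon$.
3. **Consequences for PROBES (§7).** For fixed $p$ and $\varepsilon\ge1$, the best error of additive noise that hides all mixtures of records is $\Theta(e^{-2\varepsilon/(K+1)})$. The optimal exponent $2/(p+3)$ cannot be improved even if only the OLS coefficients are released.

**Roadmap.** After reviewing earlier work (§2) and fixing notation (§3), we state three lemmas in §4. The main results occupy §5–§7, and §8 concludes. Appendices A–D contain the longer proofs.

## 2 Related Work

One line of work uses **simplex transformations** in the add/remove model. It includes the mean estimators of Kulesza et al. [2], the Bézier mechanism of Takakura et al. [3], and PROBES [1]. Takakura [4] obtains sharp local risks for a single mean, variance or covariance. Our problem is the joint release of many statistics.

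A second line studies **high-dimensional error at small budgets**. Hardt and Talwar [5] introduced the $K$-norm mechanism and volume lower bounds. Awan and Slavković [6] calibrated that mechanism to the convex hull of the sensitivity set and applied it to regression. Nikolov [7] obtained optimal rates for two-way marginals and covariance. D'Orsi, Novikov and McKelvie [8] settled covariance release in all Schatten norms and proved lower bounds for moment tensors, with lower bounds stated for $\varepsilon\le1$. The order $p^{2d+1}/\varepsilon^2$ that we recover for small budgets belongs to this line, and we do not claim it as new.

For **large budgets**, the geometric mechanism [9] releases a count with variance $\Theta(e^{-\varepsilon})$. The staircase mechanism [10] releases a real sum with variance $\Theta(e^{-2\varepsilon/3})$, and the hourglass mechanism [2] attains this order for a sum and a count together. These are the cases of rank zero and one in Corollary 5.3. Multidimensional staircase mechanisms [11, 12] optimise additive noise when the sensitivity set is a norm ball. Corollary 7.1 shows that such mechanisms have a suboptimal exponent for regression.

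Several of our tools have clear precedents.

- Harrison and Manurangsi [13] combine discrete Laplace noise at many scales with a small continuous noise for one scalar sum. CORE is a multivariate form of that idea.
- Lemma 4.2 is an anisotropic covering bound of Vitushkin type; see [14].
- Lemma 4.3 uses a Gaussian envelope like the one defining the Wills functional [15]. Nearly Gaussian pure-DP noise also appears in [16].
- Lemma 4.4 is the reconstruction bound of Balle et al. [17] with one extra factor.
- Appendix C borrows Hadamard and tensor-product test vectors from reconstruction attacks [18, 19].
- The layered density in Proposition 7.3 follows the staircase and inverse sensitivity mechanisms [10, 20].

To our knowledge, neither the budget formula of Theorem 5.2 nor the large-budget rate of Theorem 6.1 has appeared before.

## 3 Preliminaries

### 3.1 Notation

A record is a point $w\in[0,1]^m$, and a dataset $D$ is a finite multiset of records. A *workload* is a list $q=(q_1,\dots,q_K)$ of nonzero real polynomials in $w$. Its statistics are $S(D)=\sum_{w\in D}q(w)$. We put $M=\max\{1,\max_{j,w}|q_j(w)|\}$. The error of a mechanism $\mathcal M$ on statistic $j$ is
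$$\mathrm{err}_j(D)=\mathbb E\big(\mathcal M(D)_j-S_j(D)\big)^2 .$$
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The constants $c,C>0$ may change between occurrences.

### 3.2 Neighbouring Datasets and Differential Privacy

Two datasets are neighbours if one is obtained from the other by inserting a record. A mechanism is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in A]\le e^\varepsilon\Pr[\mathcal M(D')\in A]+\delta$$
for all neighbours $D,D'$ and measurable $A$. Pure $\varepsilon$-DP is the case $\delta=0$. We use basic composition and post-processing without comment.

**Definition 3.1 (Hiding).** A random vector $Z$ *hides* a set $U$ *at level* $\varepsilon$ if $\Pr[Z+u\in A]\le e^\varepsilon\Pr[Z\in A]$ for all $u\in U\cup(-U)$ and all measurable $A$.

Adding such a $Z$ to a sum of per-record vectors from $U$ is $\varepsilon$-DP.

### 3.3 Regression Sufficient Statistics

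For regression, $w=(x_1,\dots,x_p,y)$ and $m=p+1$. Least squares over polynomials of total degree $d\ge1$ uses the workload
$$\mathcal W_{p,d}=\{x^\alpha:|\alpha|\le2d\}\cup\{x^\alpha y:|\alpha|\le d\}.$$
It has $K\le2(p+1)^{2d}$ monomials, including the constant $1$ that gives the count. The OLS workload of [1] is $\mathcal W_{p,1}$.

## 4 Algebraic and Geometric Foundations

**Definition 4.1 (Rank).** A set $I\subseteq[K]$ is *independent* if no nonzero polynomial $P$ satisfies $P((q_j)_{j\in I})\equiv0$. The empty set is independent. We write $\mathcal I$ for the family of independent sets. The *rank* $r$ of the workload is their largest size.

By the Jacobian criterion [21], $I$ is independent exactly when some $|I|\times|I|$ minor of the Jacobian of $(q_j)_{j\in I}$ is a nonzero polynomial. In particular, monomials are independent exactly when their exponent vectors are linearly independent, and $\mathcal W_{p,d}$ has rank $p+1$.

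The first lemma counts the records that can be told apart at given accuracies.

**Lemma 4.2 (Rounding).** *For each workload there is a constant $C$ with the following property. For every $\gamma\in(0,1]^K$ there are a finite set $\mathcal N\subset[0,1]^m$ and a measurable map $\pi:[0,1]^m\to\mathcal N$ such that*
$$|q_j(w)-q_j(\pi(w))|\le\gamma_j\quad\text{for all }j,w,\qquad |\mathcal N|\le C\max_{I\in\mathcal I}\prod_{j\in I}\gamma_j^{-1}.$$

The second lemma supplies the noise that we use when $p$ is large.

**Lemma 4.3 (Gaussian envelope).** *Let $\mathcal V=-\mathcal V\subset\mathbb R^K$ consist of at most $e^\lambda$ vectors of norm at most $R$, where $\lambda\ge1$. Put $\mathcal K=\operatorname{conv}\mathcal V$. There is a symmetric random vector $Z_0$ that hides $t\mathcal K$ at level $t$ for every $t>0$, and whose coordinates have variance at most $55R^2\lambda$.*

Both lemmas are proved in Appendix A. All of our lower bounds use the third lemma.

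**Lemma 4.4 (One added record).** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with $\delta\le1/4$. Let $D$ be a random dataset and $W$ an independent random record. Suppose that jointly measurable sets of outputs $A(D,w)\subseteq A^*(D)$ satisfy:*

1. *$\Pr[\mathcal M(D\cup\{W\})\in A(D,W)]\ge1/2$;*
2. *$\Pr_W[o\in A(D,W)]\le\beta$ for every fixed $D$ and output $o$;*
3. *$\Pr[\mathcal M(D)\in A^*(D)]\le\tau$.*

*Then $e^\varepsilon\beta\tau\ge1/4$.*

*Proof.* Privacy and the first condition give $e^\varepsilon\Pr[\mathcal M(D)\in A(D,W)]\ge1/4$. Condition on $D$ and $\mathcal M(D)$, which are independent of $W$. The event then has probability at most $\beta$, and it is impossible unless $\mathcal M(D)\in A^*(D)$. ∎

## 5 The CORE Mechanism

**Counts and residuals.** CORE rounds each record to a point of $\mathcal N$. The rounded records form an integer histogram, which can be protected with exponentially small variance. The rounding errors in the statistics are small, so their sum needs little noise.

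> **Algorithm 1: CORE**
>
> **Input:** dataset $D$; rounding map $\pi$ with values in $\mathcal N$; budget $\varepsilon_1\ge1$; symmetric noise $Z$ that hides $\{q(w)-q(\pi(w)):w\in[0,1]^m\}$ at level $\varepsilon_2$.
>
> 1. For each $v\in\mathcal N$, let $n_v$ be the number of records with $\pi(w)=v$.
> 2. Draw independent integers $\xi_v$ with $\Pr[\xi_v=t]\propto e^{-\varepsilon_1|t|}$, and set $\tilde n_v=n_v+\xi_v$.
> 3. Draw $Z$ independently, and set $\tilde R=\sum_{w\in D}\big(q(w)-q(\pi(w))\big)+Z$.
> 4. **Return** $\hat S=\sum_v\tilde n_v\,q(v)+\tilde R$.

**Proposition 5.1 (Privacy and variance).** *CORE is $(\varepsilon_1+\varepsilon_2)$-DP and unbiased. Its error is independent of the data, and*
$$\mathrm{err}_j(D)\le6M^2|\mathcal N|e^{-\varepsilon_1}+\operatorname{Var}Z_j .$$

*Proof.* A record changes one count by one, so step 2 is $\varepsilon_1$-DP. Step 3 is $\varepsilon_2$-DP by assumption. The error equals $\sum_v\xi_vq(v)+Z$, and $\operatorname{Var}\xi_v=2e^{-\varepsilon_1}/(1-e^{-\varepsilon_1})^2\le6e^{-\varepsilon_1}$. ∎

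**The optimal budget.** A mechanism *meets the targets* $\gamma\in(0,1]^K$ if $\mathrm{err}_j(D)\le\gamma_j^2$ for all $j$ and $D$. Define
$$T(\gamma)=\max_{I\in\mathcal I}\sum_{j\in I}\log\frac1{\gamma_j}\;+\;2\max_{j\in[K]}\log\frac1{\gamma_j}.$$

**Theorem 5.2 (Budget formula).** *For each workload there is a constant $C$ such that the following hold for all $\gamma\in(0,1]^K$.*

1. *CORE meets the targets with a pure budget of at most $T(\gamma)+C$.*
2. *Every $(\varepsilon,\delta)$-DP mechanism with $\delta\le1/4$ that meets the targets has $\varepsilon\ge T(\gamma)-C$.*

*Proof.* Let $\gamma_*=\min_j\gamma_j$ be attained at the index $j_*$.

For part 1, take $\pi$ from Lemma 4.2. Let the $Z_j$ be independent Laplace variables of scale $\gamma_j/2$. Then $\operatorname{Var}Z_j=\gamma_j^2/2$, and $Z$ hides the residuals at level $\varepsilon_2=2K$. Set $\varepsilon_1=\log(12M^2|\mathcal N|/\gamma_*^2)$. Proposition 5.1 shows that the targets are met, and Lemma 4.2 gives $\varepsilon_1+\varepsilon_2\le T(\gamma)+C$.

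For part 2, fix $I\in\mathcal I$. By the Jacobian criterion, there is an interior point of the cube at which both $q_{j_*}$ and some maximal minor of the Jacobian of $q_I=(q_j)_{j\in I}$ are nonzero. Near this point, $q_I$ and the $m-|I|$ variables outside the minor form a coordinate system. Choose $W$ uniformly from a small cube in these coordinates. Then $q_I(W)$ has density at most some $C_1$, and $|q_{j_*}(W)|\ge c_1>0$. There are finitely many pairs $(I,j_*)$, so $c_1$ and $C_1$ can be chosen to depend only on the workload.

Apply Lemma 4.4 with $D=\emptyset$ and
$$A(w)=\{o:|o_j-q_j(w)|\le\sqrt{2K}\,\gamma_j\text{ for all }j\}.$$
Markov's inequality and a union bound give the first condition. The second holds with $\beta=C_1\prod_{j\in I}(2\sqrt{2K}\,\gamma_j)$.

For the third, suppose first that $\sqrt{2K}\gamma_*\le c_1/2$. Then we may take $A^*=\{o:|o_{j_*}|\ge c_1/2\}$, which has probability at most $4\gamma_*^2/c_1^2$ on the empty dataset. Otherwise take $A^*=\mathbb R^K$. In both cases $\tau=8K\gamma_*^2/c_1^2$ is valid. Hence
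$$e^\varepsilon\ge c\,\gamma_*^{-2}\prod_{j\in I}\gamma_j^{-1}.$$
Maximising over $I$ completes the proof. ∎

**Corollary 5.3 (Equal targets).** *For a fixed workload of rank $r$ and all $\varepsilon\ge1$, the infimum of $\sup_D\max_j\mathrm{err}_j(D)$ over $\varepsilon$-DP mechanisms is $\Theta(e^{-2\varepsilon/(r+2)})$. The lower bound holds for all $\varepsilon>0$ and $\delta\le1/4$.*

*Proof.* With a common target $\gamma$, we have $T=(r+2)\log(1/\gamma)$. The lower bound is trivial if the error exceeds $1$, and otherwise follows from part 2 of the theorem. The upper bound follows from part 1 when $\varepsilon\ge C$, and from the Laplace mechanism when $1\le\varepsilon<C$. ∎

**Examples.** The $2(2d+1)^p$ Bernstein cells of [1] have rank $p+1$, since their linear span contains $x_1,\dots,x_p,y$. All the cell sums can therefore be released with the same exponent as the $p+1$ first moments alone. The 21 cross-terms in the Fano-plane example of [1] have rank 7, so their optimal error is $\Theta(e^{-2\varepsilon/9})$.

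The exponent is not determined by the numbers of variables and statistics. The workload $\{x_1x_2,x_2x_3,x_3x_4,x_4x_1\}$ has rank 3 and error $\Theta(e^{-2\varepsilon/5})$. Replacing $x_4x_1$ by $x_3x_1$ raises the rank to 4 and the error to $\Theta(e^{-\varepsilon/3})$.

## 6 Optimal Error in Every Dimension

The constant in Theorem 5.2 depends on the workload, so that theorem does not show how the error grows with $p$. For $\mathcal W_{p,d}$, define
$$V_{\rm avg}=\inf_{\mathcal M}\sup_D\frac1K\sum_j\mathrm{err}_j(D),\qquad V_{\max}=\inf_{\mathcal M}\sup_D\max_j\mathrm{err}_j(D).$$
The infima range over all $\varepsilon$-DP mechanisms, including biased and adaptive ones. The suprema range over datasets of every size.

**Theorem 6.1 (Regression statistics).** *For each $d\ge1$ there are $c_d,C_d>0$ such that, for all $p\ge1$ and $\varepsilon>0$,*
$$c_d\,\Phi\le V_{\rm avg}\le V_{\max}\le C_d\,\Phi,\qquad \Phi=p^{2d-1}\Big(1+\frac p\varepsilon\Big)^2e^{-2\varepsilon/(p+3)} .$$
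*The upper bound is attained by adding data-independent noise of mean zero. For $\varepsilon\ge p$, the lower bound also holds for $(\varepsilon,\delta)$-DP mechanisms with $\delta\le1/4$.*

*Proof.* See Appendix B for the upper bound and Appendix C for the lower bound. ∎

**Origin of the factor $p^{2d-1}$.** Each feature occurs in about $p^{2d-1}$ statistics. An observer who knows the other records can average over these statistics to estimate that feature for the remaining record. The mechanism could defeat one such observer by aligning its error with the averaging weights. Appendix C builds a dataset whose records have mutually orthogonal weights, so the error cannot align with all of them.

**Variance comparison.** Table 1 specialises the theorem to OLS. S-PROBES is a factor $\Theta(p)$ above the optimum when $\varepsilon\le p$. In general, the factor is $\Theta\big(p^3(p+\varepsilon)^{-2}e^{2\varepsilon/(p+3)}\big)$. Once $\varepsilon\ge p$, relaxing to approximate privacy with $\delta\le1/4$ gains at most a constant factor.

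*Table 1. Largest per-statistic error for OLS.*

| Mechanism | Error |
|---|---|
| PROBES [1] | $4\cdot3^p/\varepsilon^2$ |
| S-PROBES [1], joint Laplace | $\Theta(p^4/\varepsilon^2)$ |
| Optimum, $\varepsilon\le p$ | $\Theta(p^3/\varepsilon^2)$ |
| Optimum, $\varepsilon\ge p$ | $\Theta(p\,e^{-2\varepsilon/(p+3)})$ |

## 7 Comparison with Simplex Mechanisms

### 7.1 The Cost of Convex Calibration

One might try to improve PROBES by choosing another simplex and replacing its Laplace noise by staircase noise. This cannot reach the optimal exponent.

Call a mechanism *hull-calibrated* if it outputs $S(D)+Z$, where $Z$ is independent of the data and hides $\operatorname{conv}q([0,1]^m)$ at level $\varepsilon$. Additive noise calibrated to a norm ball is hull-calibrated. So is any mechanism that embeds the records in a convex set, adds noise hiding that set, and recovers $q$ by a linear map. Indeed, the image of the convex set under that map contains $\operatorname{conv}q([0,1]^m)$. This covers PROBES and S-PROBES.

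**Corollary 7.1 (Hull-calibrated noise).** *Fix $p$ and $d$. For $\varepsilon\ge1$, the infimum of $\max_j\mathrm{err}_j$ over hull-calibrated mechanisms for $\mathcal W_{p,d}$ is $\Theta(e^{-2\varepsilon/(K+1)})$.*

*Proof.* List the constant monomial first. Distinct monomials are linearly independent, so the hull has nonempty interior in the hyperplane where the first coordinate is $1$. It therefore contains a cube $\{(1,a+\rho t):t\in[0,1]^{K-1}\}$ with $\rho>0$. Adding $Z$ is then $\varepsilon$-DP for the workload $t\mapsto(1,a+\rho t)$. This workload has rank $K-1$, and Corollary 5.3 gives the lower bound.

Conversely, the hull lies in $\{1\}\times[0,1]^{K-1}$. The additive noise that Corollary 5.3 provides for the workload $t\mapsto(1,t)$ hides this set and attains the bound. ∎

For OLS, $K+1=(p+2)(p+3)/2$. As the target error tends to zero, the ratio of the best hull-calibrated budget to the optimal budget therefore tends to $(p+2)/2$.

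### 7.2 Coefficient Error

Releasing only the coefficients does not improve the exponent. Let $X$ include the intercept column, and write $G=X^\top X$, $b=X^\top y$ and $\theta(D)=G^{-1}b$.

**Proposition 7.2 (OLS coefficients).** *Fix $p$ and $\kappa>0$. Let $n\ge(p+1)/\kappa$, and let $\mathcal D_n$ consist of the datasets with $n$ or $n+1$ records and $\lambda_{\min}(G)\ge\kappa n$. Assume that $\mathcal D_n$ contains a dataset of size $n$. Then, for $\varepsilon\ge1$,*
$$\inf_{\hat\theta\ \ \varepsilon\text{-DP}}\ \sup_{D\in\mathcal D_n}\mathbb E\|\hat\theta(D)-\theta(D)\|^2=\Theta\big(n^{-2}e^{-2\varepsilon/(p+3)}\big),$$
*with constants depending only on $p$ and $\kappa$.*

*Proof.* See Appendix D.1. ∎

### 7.3 Simple Linear Regression at $\varepsilon=10$

CORE reserves part of its budget for the residuals, which is costly at moderate $\varepsilon$. A layered density avoids this split.

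**Proposition 7.3 (An explicit improvement).** *For $p=d=1$, there is an unbiased $10$-DP mechanism whose variances on every dataset satisfy the bounds in Table 2.*

*Proof.* See Appendix D.2. ∎

*Table 2. Variances at $p=1$, $\varepsilon=10$.*

| | $n$ | $S_x$ | $S_y$ | $S_{x^2}$ | $S_{xy}$ |
|---|---|---|---|---|---|
| PROBES [1] | 0.120 | 0.050 | 0.060 | 0.040 | 0.025 |
| Proposition 7.3 | <0.011 | <0.019 | <0.019 | <0.019 | <0.019 |

## 8 Conclusion

We determined, up to constant factors, the optimal pure-DP error for the sufficient statistics of bounded regression of any fixed degree. At large budgets the error decays exponentially, at a rate set by the algebraic rank of the statistics. Calibration to a simplex or a norm ball replaces this rank by the number of nonconstant statistics.

Three questions remain open: the leading constants, the dependence on a growing degree $d$, and the optimal error at large budgets when the dataset is small.

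## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.2 (Rounding)

We use Milnor's bound [22]: a subset of $\mathbb R^s$ defined by polynomial equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{s-1}$ connected components.

Any set $\{w\in[0,1]^m:q_j(w)=a_j\text{ for }j\in I\}$ is the projection of such a subset of $\mathbb R^{2m}$, obtained by adding the equations $u_i^2=w_i(1-w_i)$. It therefore has at most $C_0$ components, where $C_0$ depends only on the workload.

**A generic grid.** For each dependent set $J$, fix a nonzero polynomial $P_J$ with $P_J(q_J)\equiv0$. Choose grids $\mathcal G_j=a_j+\gamma_j\mathbb Z$ such that no $P_J$ vanishes at a point of $\prod_{j\in J}\mathcal G_j$. This excludes only a countable union of null sets of offsets $a$. For every record $w$, the set
$$J(w)=\{j:q_j(w)\in\mathcal G_j\}$$
is then independent.

The grids divide $\mathbb R^K$ into closed boxes with sides $\gamma_j$. A *piece* is a connected component of a set $\{w\in[0,1]^m:q_I(w)=g\}$, where $I\in\mathcal I$ and $g\in\prod_{j\in I}\mathcal G_j$. At most $3M/\gamma_j$ points of $\mathcal G_j$ lie in $[-M,M]$. The number of pieces is therefore at most
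$$C_0\sum_{I\in\mathcal I}\prod_{j\in I}\frac{3M}{\gamma_j}.$$

**Every occupied box contains the image of a piece.** Let the box $B$ meet $q([0,1]^m)$. Choose $w\in q^{-1}(B)$ with $|J(w)|$ maximal, and put $I=J(w)$. Let $\Gamma$ be the component of $\{q_I=q_I(w)\}$ that contains $w$.

The set $\Gamma\cap q^{-1}(B)$ is nonempty and closed in $\Gamma$. Any point $w'$ in it has $J(w')\supseteq I$, and hence $J(w')=I$ by maximality. For $j\notin I$, the value $q_j(w')$ thus lies strictly inside the $j$th side of $B$. Since $q_I$ is constant on $\Gamma$, the set is also open in $\Gamma$. Connectedness gives $q(\Gamma)\subseteq B$.

A point lies in at most $2^K$ boxes, so there are at most $2^K$ occupied boxes per piece. Order the occupied boxes and choose one record in the preimage of each. Let $\pi(w)$ be the record chosen for the first box containing $q(w)$. ∎

### A.2 Proof of Lemma 4.3 (Gaussian Envelope)

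We use three standard facts.

- If $\zeta$ is a standard Gaussian vector and $\Pr[\zeta\in A]\ge1/2$, then $\Pr[\operatorname{dist}(\zeta,A)>t]\le e^{-t^2/2}$ for $t\ge0$ [23].
- Marginals of log-concave densities are log-concave [24].
- An even log-concave density $f$ on $\mathbb R$ has variance at most $1/(2f(0)^2)$ [25].

Put $\sigma^2=16R^2\lambda$, let $g$ be the density of $N(0,\sigma^2I)$, and define
$$F(z)=\sup_{t\ge0,\ a\in t\mathcal K}e^{-t}g(z-a).$$
This function is even and satisfies $g\le F\le g(0)$. It is log-concave, because $-\log F$ is a partial infimum of a jointly convex function over a convex set.

**Privacy.** If $u\in s\mathcal K$ and $a\in t\mathcal K$, then $a+u\in(s+t)\mathcal K$. Hence $F(z+u)\ge e^{-s}F(z)$. Since $\mathcal K$ is symmetric, a vector $Z_0$ with density proportional to $F$ hides $s\mathcal K$ at level $s$.

**Total mass.** Let $P=\{x:\langle x,v\rangle\le\sigma\text{ for all }v\in\mathcal V\}$. For $x\in P$ and $a\in t\mathcal K$, we have $t\ge\langle x,a\rangle/\sigma$. Thus, for every $\zeta\in\mathbb R^K$,
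$$\log\frac{e^{-t}g(\sigma\zeta-a)}{g(\sigma\zeta)}\le\Big\langle\zeta-x,\frac a\sigma\Big\rangle-\frac{\|a\|^2}{2\sigma^2}\le\frac{\|\zeta-x\|^2}2 .$$
It follows that $\int F\le\mathbb E\exp(\operatorname{dist}(\zeta,P)^2/2)$ for a standard Gaussian vector $\zeta$.

A union bound gives $\Pr[\zeta\notin P/2]\le e^{\lambda-\sigma^2/(8R^2)}=e^{-\lambda}<1/2$. Moreover, $P$ contains every point within distance $\sigma/(2R)\ge2$ of $P/2$. Therefore $\Pr[\operatorname{dist}(\zeta,P)>t]\le e^{-(t+2)^2/2}$, and
$$\int F\le1+\int_0^\infty te^{t^2/2}e^{-(t+2)^2/2}\,dt=1+\frac{e^{-2}}4<1.04 .$$

**Variance.** Each coordinate of $Z_0$ has an even log-concave density. Since $F\ge g$, its value at zero is at least $1/(1.04\,\sigma\sqrt{2\pi})$. The variance is at most $1.04^2\pi\sigma^2<55R^2\lambda$. ∎

## Appendix B: Upper Bound in Theorem 6.1

Put $z(w)=(1,x_1,\dots,x_p,y)$. Every monomial in $\mathcal W_{p,d}$ has degree at most $2d$, so we can fix one way of writing it as $z_{t_1}\cdots z_{t_{2d}}$. Define a multilinear map $\Psi:(\mathbb R^{p+2})^{2d}\to\mathbb R^K$ whose coordinate for that monomial is $z^{(1)}_{t_1}\cdots z^{(2d)}_{t_{2d}}$. Then $q(w)=\Psi(z(w),\dots,z(w))$.

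Let $\mathcal V$ be the set of values of $\Psi$ on sign vectors. It is symmetric and has at most $2^{2d(p+2)}$ elements, each of norm $\sqrt K$. By multilinearity, $\Psi$ takes values in $\mathcal K=\operatorname{conv}\mathcal V$ whenever all its arguments lie in $[-1,1]^{p+2}$. Changing one argument at a time gives
$$q(w)\in\mathcal K,\qquad q(w)-q(w')\in2d\,\|w-w'\|_\infty\,\mathcal K. \tag{1}$$
Take $Z_0$ from Lemma 4.3 with $R^2=K$ and $\lambda=2d(p+2)$. Its coordinates have variance at most $C_dp^{2d+1}$.

**The case $\varepsilon<2p$.** Release $S(D)+Z_0/\varepsilon$. By (1), this is $\varepsilon$-DP. Each variance is at most $C_dp^{2d+1}/\varepsilon^2$, which is $O_d(\Phi)$ because $e^{-2\varepsilon/(p+3)}\ge e^{-4}$.

**The case $\varepsilon\ge2p$.** Run CORE with
$$\varepsilon_2=p,\qquad\varepsilon_1=\varepsilon-p\ge1,\qquad L=\lfloor e^{\varepsilon_1/(p+3)}\rfloor .$$
Divide the cube into $L^{p+1}$ equal subcubes, and let $\pi$ round to their centres. By (1), the residuals lie in $(d/L)\mathcal K$. The noise $Z=dZ_0/(Lp)$ therefore hides them at level $p$.

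We have $M=1$ and $L\ge\frac12e^{\varepsilon_1/(p+3)}$, so Proposition 5.1 gives
$$\mathrm{err}_j(D)\le6L^{p+1}e^{-\varepsilon_1}+C_d\frac{p^{2d-1}}{L^2}\le C_d\,p^{2d-1}e^{-2\varepsilon_1/(p+3)}.$$
Replacing $\varepsilon_1$ by $\varepsilon$ costs a factor of at most $e^2$. ∎

## Appendix C: Lower Bound in Theorem 6.1

Put $k=2d-1$. Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with $\delta\le1/4$, and suppose that its average error is at most $V>0$ on every dataset. We first prove, for all $\varepsilon>0$, that
$$V\ge c_d\,p^ke^{-2\varepsilon/(p+3)}. \tag{2}$$
Write $\Lambda=KV$ for the bound on the total squared error. For the finitely many $p<2k$, inequality (2) follows from Corollary 5.3. Assume from now on that $p\ge2k$.

### C.1 The Dataset

Let $h$ be the largest power of two with $2kh\le p$, so that $h>p/(4k)$. Let $(s_{ia})$ be an $h\times h$ Hadamard matrix. Label $2kh$ distinct features as $x^+_{g,a}$ and $x^-_{g,a}$, for $g\in[k]$ and $a\in[h]$. For $i=(i_1,\dots,i_k)\in[h]^k$, define the homogeneous polynomial
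$$H_i(x)=\prod_{g=1}^k\ \sum_{a=1}^hs_{i_ga}\,(x^+_{g,a}-x^-_{g,a}).$$

Define a cube $U_i\subset[0,1]^p$ of side $1/3$ as follows. If $s_{i_ga}=1$, require $x^+_{g,a}\in[2/3,1]$ and $x^-_{g,a}\in[0,1/3]$. If $s_{i_ga}=-1$, exchange the two intervals. Unlabelled features lie in $[0,1/3]$. Every summand above is then at least $1/3$, so
$$H_i\ge(h/3)^k\quad\text{on }U_i. \tag{3}$$
Let $D$ consist of $h^k$ independent records $W_i$, with $W_i$ uniform on $U_i\times[0,1]$.

### C.2 One Record Is Poorly Hidden

A vector $u\in\mathbb R^K$ is indexed by monomials. For a polynomial $f$ in their span, let $u[f]$ denote the corresponding linear combination of entries. In particular, $q(w)[f]=f(w)$. Let $E=\mathcal M(D)-S(D)$, so that $\mathbb E\|E\|^2\le\Lambda$.

For $a\in[h]^k$, put $\Delta_a=\prod_g(x^+_{g,a_g}-x^-_{g,a_g})$. Then $H_i=\sum_a s_{i_1a_1}\cdots s_{i_ka_k}\Delta_a$. These coefficients form a Hadamard matrix of order $h^k$. For each feature $x_j$, orthogonality gives
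$$h^{-k}\sum_iE[x_jH_i]^2=\sum_aE[x_j\Delta_a]^2 .$$

Each $x_j\Delta_a$ is a signed sum of $2^k$ monomials of degree $2d$. For fixed $j$, no monomial occurs twice among these sums. A monomial of degree $2d$ is divisible by at most $2d$ different features. Summing over $j$ and applying Cauchy–Schwarz yields
$$h^{-k}\sum_i\sum_{j=1}^pE[x_jH_i]^2\le B\,\|E\|^2,\qquad B=2d\cdot2^k .$$
Hence there is a fixed index $i$ with
$$\mathbb E\sum_{j=1}^pE[x_jH_i]^2\le B\Lambda. \tag{4}$$

### C.3 Reconstruction

For this index, write $H=H_i$, $W=W_i$ and $D'=D\setminus\{W_i\}$. Put $f_j=x_jH$ and $f=(f_1,\dots,f_p)$. For an output $o$, let $u=o-S(D')$. For a record $w=(x,y_0)$, define $A(D',w)$ to be the set of outputs satisfying
$$\sum_{j=1}^p\big(u[f_j]-f_j(x)\big)^2\le4B\Lambda,\qquad(u[y]-y_0)^2+(u[1]-1)^2\le4\Lambda .$$
We check the three conditions of Lemma 4.4 for $D'$ and $W$.

**First condition.** When $o=\mathcal M(D)$, we have $u-q(W)=E$. By (4) and Markov's inequality, each of the two inequalities fails with probability at most $1/4$.

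**Second condition.** The map $f(x)=H(x)x$ is injective on $U_i$. Indeed, $f(x)=f(x')$ forces $x'=tx$ for some $t>0$, and homogeneity then gives $t^{k+1}=1$. By Euler's identity, its Jacobian determinant is
$$\det(HI+x\nabla H^\top)=(k+1)H^p .$$
By (3), the image under $f$ of a uniform point of $U_i$ has density at most $3^p(3/h)^{kp}$.

A ball of radius $\rho$ in $\mathbb R^p$ has volume at most $(2\pi e\rho^2/p)^{p/2}$. The response is independent of the features and must fall in an interval of length $4\sqrt\Lambda$. The required probability is therefore at most
$$\Big(9\,(3/h)^{2k}\,\frac{8\pi eB\Lambda}p\Big)^{p/2}\cdot4\sqrt\Lambda\ \le\ \Big(\frac{C_dV}{p^k}\Big)^{p/2}\cdot4\sqrt\Lambda\ =:\ \beta .$$
Here we used $h>p/(4k)$ and $K\le C_dp^{k+1}$.

**Third condition.** If $\Lambda\le1/16$, take $A^*(D')=\{o:|u[1]|\ge1/2\}$. This set contains every $A(D',w)$ and has probability at most $4\Lambda$ under $\mathcal M(D')$. Otherwise take the whole output space. In both cases $\tau=16\Lambda$ is valid.

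Lemma 4.4 now gives
$$\frac14\le64\,e^\varepsilon\Big(\frac{C_dV}{p^k}\Big)^{p/2}\Lambda^{3/2}.$$
We have $\Lambda=Kp^k\cdot(V/p^k)$, and $Kp^k\le C_d^{\,p}$ because it is bounded by a polynomial in $p$. Enlarging $C_d$ gives $1\le e^\varepsilon(C_dV/p^k)^{(p+3)/2}$, which is (2). For $\varepsilon\ge p$, this is the claimed bound, since $(1+p/\varepsilon)^2\le4$.

### C.4 Smaller Budgets

Suppose that $\delta=0$, and put $t=\lceil p/\varepsilon\rceil$. Repeat every record $t$ times, run $\mathcal M$, and divide its output by $t$. The resulting mechanism is $t\varepsilon$-DP and has average error at most $V/t^2$. Apply (2), using $t\varepsilon\le\varepsilon+p$ and $t\ge(1+p/\varepsilon)/2$:
$$V\ge c_d\,t^2p^ke^{-2(\varepsilon+p)/(p+3)}\ge\frac{c_d}{4e^2}\,\Phi .\qquad∎$$

## Appendix D: Proofs for Section 7

### D.1 Proof of Proposition 7.2

**Upper bound.** On $\mathcal D_n$, we have $\kappa n\|\theta\|^2\le\|X\theta\|^2\le\|y\|^2\le2n$. Thus $\|\theta\|\le\rho:=\sqrt{2/\kappa}$.

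Obtain $\hat G$ and $\hat b$ from Corollary 5.3. Let $\hat\theta$ be the least-norm minimiser of $\|\hat Gt-\hat b\|$ over $\|t\|\le\rho$. Put $\eta=\rho\|\hat G-G\|_F+\|\hat b-b\|$. Then
$$\|\hat G\hat\theta-\hat b\|\le\|\hat G\theta-\hat b\|\le\eta ,$$
so $\|G\hat\theta-b\|\le2\eta$ and $\|\hat\theta-\theta\|\le2\eta/(\kappa n)$. Finally, $\mathbb E\eta^2\le Ce^{-2\varepsilon/(p+3)}$.

**Lower bound.** Take $D\in\mathcal D_n$ of size $n$ and set all its responses to zero, so that $\theta(D)=0$. Let $G$ be its Gram matrix. After adding a record $(x,y)$, with $z=(1,x)$, the new coefficient vector $\theta'$ satisfies
$$v:=G\theta'=\frac{y\,z}{1+z^\top G^{-1}z}.$$
Since $z^\top G^{-1}z\le(p+1)/(\kappa n)\le1$, every $v\in[1/4,1/2]\times[0,1/4]^p$ arises from a valid record. Choose $W$ so that $v$ is uniform on this cube.

Let $V$ bound the risk on $\mathcal D_n$, and put $\Lambda=(p+1)^2n^2V$. The operator norm of $G$ is at most $(p+1)n$. Hence $G\hat\theta$ has mean squared error at most $\Lambda$, both on $D$ and on $D\cup\{W\}$.

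Apply Lemma 4.4 with $A(w)=\{t:\|Gt-v\|\le\sqrt{2\Lambda}\}$. Markov's inequality gives the first condition, and the second holds with $\beta=(8\sqrt{2\Lambda})^{p+1}$. If $\sqrt{2\Lambda}\le1/8$, take $A^*=\{t:\|Gt\|\ge1/8\}$. Otherwise take the whole space. In both cases $\tau=128\Lambda$ is valid. It follows that $\Lambda\ge ce^{-2\varepsilon/(p+3)}$. ∎

### D.2 Proof of Proposition 7.3

Work in $\mathbb Z\times\mathbb R^4$ with the product of counting and Lebesgue measure, written $|\cdot|$. Put $\gamma=1/8$ and $Q=\{(1,x,y,x^2,xy):x,y\in[0,1]\}$. Define
$$A_0=\{0\}\times[-\gamma,\gamma]^4,\qquad A_{j+1}=A_j+\big(\{0\}\cup Q\cup(-Q)\big).$$
Release $S(D)+Z$, where $Z$ has density proportional to $F=\sum_{j\ge0}e^{-10j}\mathbf 1_{A_j}$. For $u\in\pm Q$, we have $A_j+u\subseteq A_{j+1}$, and so $F(z+u)\ge e^{-10}F(z)$. The mechanism is therefore $10$-DP. It is unbiased because $F$ is even.

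**The first layer.** Consider the points $(1,a_1,a_2,a_3,a_4)$ of $Q+A_0$, and fix $(a_1,a_2)\in[-\gamma,1+\gamma]^2$. The possible values of $x$ form an interval of length at most $2\gamma$, with midpoint $\bar x\in[0,1]$. The same holds for $y$, with midpoint $\bar y$. Thus $a_3$ lies in an interval of length $2\gamma(1+2\bar x)$, and $a_4$ lies in one of length $2\gamma(1+\bar x+\bar y)$.

For uniform $(a_1,a_2)$, the midpoints are independent and have mean $1/2$ by symmetry. Also $\mathbb E\bar x^2\le1/2$. Hence $\mathbb E(1+2\bar x)(1+\bar x+\bar y)\le9/2$, which gives
$$\frac{|A_1|}{|A_0|}\le1+2\cdot\frac92\cdot\frac{(1+2\gamma)^2}{(2\gamma)^2}=226 .$$

**Later layers.** The first coordinate of a point of $A_j$ takes one of $2j+1$ values. Fix that value, and choose the largest nonnegative integers $j_+,j_-$ whose difference equals it and whose sum is at most $j$. Every other coordinate then lies in $[-j_--\gamma,\ j_++\gamma]$. Therefore $|A_j|/|A_0|\le(2j+1)(4j+1)^4$.

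**Variances.** We have $\int F\ge|A_0|$, and the coordinates on $A_j$ are at most $j+\gamma$ in absolute value. The layers with $j\ge2$ thus contribute at most
$$\sum_{j\ge2}(2j+1)(4j+1)^4(j+\tfrac18)^2e^{-10j}<0.0004$$
to any variance. The count has variance at most $226e^{-10}+0.0004<0.011$. Every other statistic has variance at most
$$\frac{\gamma^2}3+226\Big(\frac98\Big)^2e^{-10}+0.0004<0.0053+0.0130+0.0004<0.019 .\qquad∎$$
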